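# Discontinuities and Smooth Fit in Optimal Consumption and Investment with Fixed and Proportional Transaction Costs

Claude

*Autonomous unpublished manuscript*

### Abstract

The infinite horizon consumption problem with fixed and proportional transaction costs is studied for several Black–Scholes stocks and a general utility function, under a standard growth condition that keeps the frictionless value finite. The value function was known to be a possibly discontinuous viscosity solution of the dynamic programming equation. It is shown to be continuous off the boundary of the positive orthant, and its set of discontinuities is characterized. If there are at least two stocks, or if utility is finite at zero, it jumps across hypersurfaces *inside* the solvency region. If marginal utility is infinite at zero, then outside finitely many explicit hyperplanes it is locally Lipschitz, is $C^{1,1}$ in the stock positions, and satisfies smooth fit in those variables. A comparison result describes, in the interior of the solvency region, all viscosity solutions in a natural growth class.

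## 1 Introduction

In this paper, we study the regularity of the value function in Merton's problem [14] when every trade incurs a fixed fee and a proportional cost. With proportional costs alone the value function is concave. Concavity underlies the analysis of Davis and Norman [9] and Shreve and Soner [16], as well as the recent multi-dimensional regularity theory of Chen and Qian [6]. A fixed fee destroys it. The fee also makes the solvency region non-convex: an investor with a debt must always be able to pay for one more trade, whereas an investor without debts need not. This raises two questions: *where is the value function discontinuous, and how smooth is it elsewhere?*

Øksendal and Sulem [15] gave a viscosity analysis for one stock and power utility. Altarovici, Reppen, and Soner [1] treated several stocks and general utilities. Their main theorem says that the value function is a possibly discontinuous constrained viscosity solution. They exhibit one discontinuity, at a corner of the boundary, and state uniqueness up to semicontinuous envelopes.

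The closest later results concern utility from terminal wealth. Belak and Christensen [3] prove continuity and construct optimal strategies when short positions are prohibited. Belak, Mich, and Seifried [4] characterize the value function and construct optimal strategies for one stock and more general fees. They already treat long and short positions separately and obtain a piecewise continuous value function. Theorem 2.2(i) below is a counterpart of that result for consumption and several stocks.

Smooth fit in multi-dimensional impulse control was proved for non-degenerate problems without state constraints by Guo and Wu [12]; see also [8, 2]. Here the bank account carries no noise, the consumption rate is unbounded, and a trade may end on the boundary or at a discontinuity. Those results therefore do not apply. Federico, Rosestolato, and Tacconi [10] derive smooth fit from semiconvexity in one dimension, and suggest that this method might give regularity in the non-degenerate directions of multi-dimensional problems. We know of no earlier differentiability theorem for the model of [1].

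### Main themes

The first theme is continuity. Theorem 2.2 shows that the value function consists of two continuous pieces that meet along the boundary of the positive orthant, and that they generally do not match. Theorem 2.5 turns this into pointwise uniqueness, within a growth class, at exactly those interior points where there is no jump.

The second theme is smoothness. Under the Inada condition at zero, Theorem 2.4 upgrades the viscosity solution of [1] to a strong solution outside finitely many hyperplanes. Its second derivatives in the stock positions are locally bounded there, including across the free boundary. All three theorems include the case of purely fixed costs.

Several ideas are borrowed. The use of monotonicity in dynamic programming, and of a translation in the comparison proof, comes from [1]. Transferring regularity from the target of an optimal trade to the intervention operator follows [12, 8, 2], and combining semiconvexity with the supersolution property follows [10]. Derivative estimates by a shift of the Brownian motion go back to Bismut [5]. We localize them with an iteration from [11].

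## 2 Model and main results

### 2.1 Market, trading strategies, and wealth dynamics

We use the model of [1]. Let $W$ be the canonical $d$-dimensional Brownian motion with its augmented filtration. The interest rate is $r>0$, and
$$dS^i_t=S^i_t\big(\mu^i dt+(\sigma\,dW_t)^i\big),\qquad S_0^i=1,$$
where $\mu^i>r$ and $\sigma$ is invertible. The fixed cost is $\lambda>0$ and the proportional cost is $\lambda_p\in[0,1)$.

A position $\zeta=(x,y)\in\mathbb R\times\mathbb R^d$ lists the amounts held in the bank and in the stocks. Its coordinates are indexed by $0,\dots,d$. We write $e_0=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$, and order vectors componentwise. Set
$$z(\zeta)=x+\sum_i y^i,\qquad \ell(\zeta)=x+\sum_i\big(y^i-\lambda_p|y^i|\big).$$
The function $\ell$ is increasing, positively homogeneous, and superadditive. One trade leads from $\zeta$ to a *target* $\zeta'$ exactly when $\ell(\zeta-\zeta')=\lambda$.

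A strategy $\nu=(c,\tau,m)$ consists of a progressive consumption rate $c\ge0$, stopping times $\tau_k\uparrow\infty$, and $\mathcal F_{\tau_k}$-measurable stock purchases $m_k\in\mathbb R^d$. Between trades,
$$dX_t=(rX_t-c_t)\,dt,\qquad dY^i_t=Y_t^i\,dS^i_t/S^i_t .$$
Two simultaneous trades can be merged into one that leaves more cash, so it does not matter whether they are allowed. A strategy is *admissible* if the position stays in the solvency region
$$K=H\cup P,\qquad H=\{\ell\ge\lambda\},\qquad P=[0,\infty)^{d+1}.$$
Since $\ell\geq0$ on $K$, trades are possible only from $H$.

### 2.2 Preferences

The utility function $U$ is $C^2$, strictly increasing, and strictly concave on $(0,\infty)$, with $U(0)=U(0+)\in[-\infty,\infty)$. For an impatience rate $\beta>0$, let
$$J(\nu)=\mathbb E\int_0^\infty e^{-\beta t}U(c_t)\,dt,\qquad \underline v=U(0)/\beta.$$
The value function $v(\zeta)$ is the supremum of $J$ over the strategies admissible from $\zeta$.

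**Assumption 2.1.** *Throughout, there are $p\in(0,1)$ and $C>0$ such that $U(c)\le C(1+c^p)$ and*
$$\beta>p\Big(r+\frac{|\sigma^{-1}(\mu-r\mathbf 1)|^2}{2(1-p)}\Big).\tag{2.1}$$

The hypotheses of [1] imply this assumption. Indeed, asymptotic elasticity $1-\gamma<1$ gives the bound on $U$ for every $p>(1-\gamma)^+$; see [13]. Their Assumption 2.1 then gives (2.1) for $p$ close to $(1-\gamma)^+$.

For $\zeta\in H$, let $w(\zeta)$ be the supremum of $J$ over the admissible strategies that *stay in $H$ until their first trade*. A negative coordinate remains negative until the first trade. Hence
$$v=w\quad\text{on }K\setminus P.$$
Continuity below refers to functions with values in $[-\infty,\infty)$.

**Theorem 2.2.**

*(i) The function $v$ is upper semicontinuous on $K$, and its restriction to $P$ is continuous. The function $w$ is continuous on $H\setminus\{\lambda e_0\}$ and equals $\underline v$ on $\partial H\setminus\{\lambda e_0\}$.*

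*(ii) The set of discontinuity points of $v$ is*
$$\Gamma=\{\lambda e_0\}\cup\{\zeta\in\partial P\cap H:\ w(\zeta)<v(\zeta)\}.$$

*(iii) If $d\ge2$, then $\Gamma\cap\operatorname{int}K$ contains a non-empty relatively open subset of each hyperplane $\{y^i=0\}$. For every $d\geq1$, the same holds for $\{x=0\}$ if $U(0)>-\infty$, whereas $\Gamma\cap\{x=0\}=\emptyset$ if $U(0)=-\infty$.*

### 2.3 The frictional dynamic programming equation

Put $a=\sigma\sigma^\top$, $\widetilde U(s)=\sup_{c>0}(U(c)-cs)$, and
$$\mathscr L=rx\,\partial_x+\sum_i\mu^iy^i\partial_{y^i}+\frac12\sum_{i,j}a_{ij}y^iy^j\partial_{y^iy^j},$$
$$\mathbf Mu(\zeta)=\sup\{u(\zeta'):\zeta'\in K,\ \ell(\zeta-\zeta')=\lambda\},$$
with $\sup\emptyset=-\infty$. The dynamic programming equation is
$$\min\{\beta u-\widetilde U(u_x)-\mathscr Lu,\ u-\mathbf Mu\}=0.\tag{2.2}$$
Upper and lower stars denote semicontinuous envelopes relative to $K$.

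**Definition 2.3.** An upper semicontinuous $u:K\to[-\infty,\infty)$ is a *subsolution* if, whenever $\varphi\in C^2$ and $u-\varphi$ has a local maximum $0$ at $\zeta\in K$,
$$u(\zeta)\le(\mathbf Mu)^*(\zeta)\quad\text{or}\quad(\beta\varphi-\widetilde U(\varphi_x)-\mathscr L\varphi)(\zeta)\le0.$$
A lower semicontinuous $\bar u:\operatorname{int}K\to\mathbb R$ is a *supersolution* if it does not increase under trades between interior points, and $\beta\varphi-\widetilde U(\varphi_x)-\mathscr L\varphi\ge0$ wherever $\bar u-\varphi$ has a local minimum $0$. A function $u$ is a *constrained viscosity solution* if $u^*$ is a subsolution and $u_*$ is a supersolution.

This is Definition 3.4 of [1], written with $\mathbf M$ acting on the solution instead of the test function. When $U(0)=-\infty$, we require the subsolution property at all points of $K$ where $u^*$ is finite.

The regularity theorem involves an explicit exceptional set. Let $\Sigma$ consist of the positions with $\ell(\zeta)=2\lambda$ and, if $\lambda_p>0$, also those with
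$$x+\sum_{i\in I}\big(y^i-\lambda_p|y^i|\big)=\lambda\quad\text{for some }\emptyset\ne I\subsetneq\{1,\dots,d\}.\tag{2.3}$$
Define
$$\mathcal O=\{\zeta\in\operatorname{int}K:\ xy^1\cdots y^d\ne0\}\setminus\big(\Sigma\cap\{v=\mathbf Mv\}\big).$$
The set $K\setminus\mathcal O$ lies in finitely many hyperplanes.

**Theorem 2.4.** *Suppose that $U'(0+)=\infty$. Then $\mathcal O$ is open, and the following hold on $\mathcal O$.*

*(i) The function $v$ is locally Lipschitz and locally semiconvex.*

*(ii) The gradient $\nabla_yv$ exists and is continuous, and $\nabla^2_{y}v$ is locally bounded.*

*(iii) Wherever $v=\mathbf Mv$, the function $\mathbf Mv$ is differentiable in $y$ and $\nabla_yv=\nabla_y\mathbf Mv$.*

*Moreover, $v$ satisfies (2.2) almost everywhere in $K$.*

**Theorem 2.5.** *Let $u$ be a constrained viscosity solution such that*
$$u\le C(1+z)^p,\qquad \inf_{\zeta\in K}u(\zeta+\alpha e_0)>-\infty\quad\text{for all }\alpha>0.\tag{2.4}$$
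*Then $u^*=v$ on $K$, $u=v$ on $\operatorname{int}K\setminus\Gamma$, and $w\le u\le v$ on $\Gamma\cap\operatorname{int}K$. Conversely, changing $v$ on $\Gamma\cap\operatorname{int}K$ to arbitrary values between $w$ and $v$ produces such a solution.*

**Remark 2.6.** By Theorem 2.2(iii), the coordinate hyperplanes must in general be excluded from Theorem 2.4. We do not know whether $\Sigma$ must be excluded, and we do not assert continuity of $v_x$. If $d=1$ and $U(0)=-\infty$, Theorem 2.2 confines $\Gamma$ to $\{x\ge\lambda,\ y=0\}$ but does not decide whether it contains interior points.

## 3 Proof of Theorem 2.2

From now on, $\Xi=(X,Y)$ denotes the position generated by a given consumption rate *without trades*. Thus $\Xi_{\tau_1}$ is the position from which the first trade is made. Constants $C$ may change from line to line.

### 3.1 Elementary bounds and dynamic programming

Fix $q\in(p,1)$ that also satisfies (2.1), and set $g=(1+z)^q$. Completing the square gives
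$$\mathscr Lg\le\beta' g\quad\text{on }K,\qquad\text{for some }\beta'<\beta.\tag{3.1}$$
We shall also use Jensen's inequality in the form
$$\int_0^te^{-\beta s}U(c_s)\,ds\le a_t\,U\Big(\frac1{a_t}\int_0^tc_s\,ds\Big),\qquad a_t=\int_0^te^{-\beta s}ds.\tag{3.2}$$

**Lemma 3.1.**

*(i) If $\zeta\in K$, $\kappa\ge1$, and $\xi\ge\kappa\zeta$, then $v(\xi)\ge v(\zeta)$. The same holds for $w$ on $H$.*

*(ii) We have $v\ge U(rx)/\beta$ on $P$, and $v\ge w\ge\mathbf Mv\ge U(r(\ell-\lambda))/\beta$ on $H$.*

*(iii) We have $v\le C(1+z)^p$. For each strategy admissible from $\zeta$ and each measurable $B\subset\mathbb R_+\times\Omega$,*
$$\mathbb E\int_0^\infty 1_Be^{-\beta t}U^+(c_t)\,dt\le Cg(\zeta)\Big(\mathbb E\int_0^\infty1_Be^{-\beta t}dt\Big)^{1-p/q}.\tag{3.3}$$

*(iv) For each $R$ there is $\delta_R>0$ such that $v(\zeta+\varepsilon e_0)\ge v(\zeta)+\delta_R\varepsilon$ whenever $\varepsilon\geq0$ and $z(\zeta)+\varepsilon\le R$.*

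*Proof.* (i) Use $(\kappa c,\tau,\kappa m)$ from $\xi$. Its position dominates $\kappa$ times the original one, because the fee is not scaled. Admissibility follows from $\kappa K+P\subset K$ and $\kappa H+P\subset H$.

(ii) The explicit bounds come from the *safe strategies*: consume the interest on the bank account, after liquidating in the second case. An immediate trade is allowed in the definition of $w$.

(iii) By (3.1), for large $A$ we have $\beta Ag-\mathscr L(Ag)\ge\sup_c(c^q-cAg_x)$. Trades decrease $g$. Itô's formula therefore gives
$$\mathbb E\int_0^\infty e^{-\beta t}c_t^q\,dt\le Ag(\zeta).$$
Hölder's inequality yields (3.3). The same calculation with $p$ gives the bound on $v$.

(iv) By the last display, there is $n=n(R)$ such that $\mathbb E\int e^{-\beta t}1_{\{c_t\le n\}}dt\ge1/(2\beta)$ for every admissible strategy. Consuming the additional interest $r\varepsilon$ gains at least $r\varepsilon U'(n+rR)/(2\beta)$. □

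By (i), the constraint in the definition of $\mathbf Mv$ may be relaxed to $\ell(\zeta-\zeta')\ge\lambda$. Set
$$\mathcal I(c,\theta,V)=\mathbb E\Big[\int_0^\theta e^{-\beta t}U(c_t)\,dt+e^{-\beta\theta}V\Big],$$
$$v_\flat(\xi)=\underline v\vee\sup\{v(\xi'):\xi'\in K\cap\mathbb Q^{d+1},\ \xi'\le\xi\}.$$
The function $v_\flat$ is Borel, and $v_\flat\ge v_*$ on $\operatorname{int}K$.

**Lemma 3.2.** *Let $\theta$ be a bounded stopping time.*

*(i) Let $\nu$ be admissible and $\theta\le\tau_1$. Then $J(\nu)\le\mathcal I(c,\theta,V)$ for each $\mathcal F_\theta$-measurable $V\ge v(\Xi_\theta)$ that is bounded above. On $\{\theta=\tau_1\}$ it suffices that $V\ge\mathbf Mv(\Xi_\theta)$. On an event in $\mathcal F_\theta$ on which $\Xi$ stays in $H$ during $[\theta,\tau_1]$, it suffices that $V\ge w(\Xi_\theta)$.*

*(ii) If $\Xi$ starts at $\zeta$ and stays in $K$ until $\theta$, then $v(\zeta)\ge\mathcal I(c,\theta,v_\flat(\Xi_\theta))$.*

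*Proof.* (i) As in [1, Section 3.1], condition on $\mathcal F_\theta$. Almost surely, the remainder of $\nu$ is an admissible strategy from $\Xi_\theta$. On the two special events it trades immediately or is admissible for $w$, respectively.

(ii) Enumerate the rational points of $K$ and fix an $\varepsilon$-optimal strategy for each. At time $\theta$, switch to the strategy of the first rational $\xi'\le\Xi_\theta$ with $v(\xi')\ge v_\flat(\Xi_\theta)-\varepsilon$. If there is none, use a safe strategy. Let $\varepsilon\downarrow0$. □

### 3.2 Perturbing the initial position

We first prove continuity along rays. We then show that a dilation compensates for any sufficiently small perturbation.

**Lemma 3.3.** *Let either $f=v$ and $\zeta\in P$, or $f=w$ and $\zeta\in\operatorname{int}H$. If $x\ne0$ or $U(0)>-\infty$, then $\kappa\mapsto f(\kappa\zeta)$ is continuous at $1$.*

*Proof.* Let $\kappa>1$. Start at $\zeta/\kappa$ and consume at the constant rate $r|x|/2$, which has finite utility. Put $\rho_t=1$ if $x\ge0$, and $\rho_t=X_t/(\kappa x)$ if $x<0$. Let $T_\kappa$ be the first time at which $\rho_t\ge1$ and $\Xi_t\ge\rho_t\kappa\zeta$. For $\kappa$ near $1$, these inequalities hold at any $t\le1$ such that
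$$t\ge C(\kappa-1),\qquad \operatorname{sgn}(y^i)(\sigma W_t)^i\ge C(t+\kappa-1)\quad\text{whenever }y^i\ne0.$$
By Brownian scaling, invertibility of $\sigma$, and Blumenthal's law, there are almost surely arbitrarily small $t>0$ with $\operatorname{sgn}(y^i)(\sigma W_t)^i>Ct$ for all these $i$. Hence $T_\kappa\to0$ almost surely as $\kappa\downarrow1$.

At $T_\kappa$, switch to a nearly optimal strategy for $f(\kappa\zeta)$, scaled by $\rho_{T_\kappa}$. If time $1$ or the exit from a small fixed ball about $\zeta$ comes first, use a safe strategy instead. Its payoff is bounded below. The waiting phase stays in $P$ in the first case and in $H$ in the second. Thus
$$\liminf_{\kappa\downarrow1}\big(f(\zeta/\kappa)-f(\kappa\zeta)\big)\ge0.$$
Lemma 3.1(i) completes the proof. □

Write $f(\zeta\pm)=\lim_{\varepsilon\downarrow0}f(\zeta\pm\varepsilon\mathbf 1)$.

**Lemma 3.4.** *Let $\kappa>1$.*

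*(i) If $\zeta\in H$, then $w(\zeta+)\le w((\kappa\zeta)-)$.*

*(ii) If $\zeta\in P$, and $x>0$ or $U(0)>-\infty$, then $v(\zeta+)\le v(\kappa\zeta)$.*

*Proof.* Take a strategy $\nu$ from $\zeta+\varepsilon\mathbf 1$, admissible for $w$ in (i) and for $v$ in (ii). Let $\theta_\varepsilon$ be the first time that $\max\{e^{rt},S^1_t,\dots,S_t^d\}=\varepsilon^{-1/2}$. Then $\theta_\varepsilon\to\infty$ almost surely. Until $\tau_1\wedge\theta_\varepsilon$, a second investor acts as follows. In each case $k_t$ denotes an error with $|k_t|\le C\sqrt\varepsilon$.

*Case (i).* She starts at $\kappa\zeta-\varepsilon\mathbf 1$ and consumes $\kappa c$. Her position is $\kappa\Xi_t+k_t$, at which $\ell\ge\lambda+(\kappa-1)\lambda/2$ for small $\varepsilon$.

*Case (ii), $x>0$.* Put $\alpha=(\kappa-1)x$. She starts at $\zeta+\alpha e_0\le\kappa\zeta$ and consumes $c$. Her position is $\Xi_t+\alpha e^{rt}e_0+k_t$, and her stock holdings are nonnegative. When $\Xi_t\in P$, she is in $P$ with cash at least $\alpha/2$. When $\Xi_t\in H$, her position has $\ell\ge\lambda+\alpha/2$.

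*Case (ii), $x=0$.* Normalize $U(0)=0$. She starts at $\kappa\zeta$ and consumes $\kappa c_t1_{\{X_t\le0\}}$. Her cash is $\kappa(X_t\wedge0)$, and her position is again $\kappa\Xi_t+k_t$. She is in $P$ while $X_t\ge0$. When $X_t<0$, we have $\Xi_t\in H$, so she is in $H$ too. The consumption she omits totals at most $\sqrt\varepsilon$. By (3.2), this costs at most $U(\beta\sqrt\varepsilon)/\beta\to0$.

Suppose $\tau_1\le\theta_\varepsilon$, and let $\zeta'$ be the target of $\nu$. By superadditivity of $\ell$, the surplus $(\kappa-1)\lambda$, or $\alpha$ in the second case, covers $k_{\tau_1}$. She can therefore trade to a position dominating $\kappa\zeta'$, or $\zeta'$ in the second case, and follow $\nu$ as in Lemma 3.1(i).

If $\tau_1>\theta_\varepsilon$, she switches at $\theta_\varepsilon$ to a safe strategy, whose payoff is bounded below independently of $\varepsilon$. By (3.3), this costs at most $C(\mathbb Ee^{-\beta\theta_\varepsilon})^{1-p/q}$. Her payoff is thus at least $J(\nu)-o(1)$, uniformly in $\nu$. □

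**Lemma 3.5.**

*(i) $v(0+)=\underline v$.*

*(ii) If $\ell(\zeta)=\lambda$ and $y\ne0$, then $w(\zeta+)=\underline v$.*

*(iii) If $U(0)=-\infty$, $\zeta\in P$, $x=0$, and $\ell(\zeta)\le\lambda$, then $v(\zeta+)=-\infty$.*

*Proof.* Consider strategies from $\zeta+\varepsilon\mathbf 1$. Let $L^\varepsilon_s$ be the value of $\ell$ at time $s$ with neither trading nor consumption. Then $\ell(\Xi_s)\le L_s^\varepsilon$, and $L^\varepsilon\to L^0$ locally uniformly. For small $t,\eta>0$, set
$$E=\{\tau_1\le t,\ \ell(\Xi_{\tau_1})\le\lambda+\eta\},\qquad E'=\{\tau_1>t,\ X_t\ge0\}.$$

*Step 1.* In the setting of (iii), consumption up to $t$ totals at most $\varepsilon e^{rt}$ on $E'$. By (3.2) and (3.3), $\mathbb P(E')\to0$ as $\varepsilon\downarrow0$ along any family of strategies whose payoffs are bounded below. If $\ell(\zeta)<\lambda$, then $E'$ contains $\{\max_{[0,t]}L^\varepsilon<\lambda\}$, so no such family exists. This proves (iii) in that case, and hence (i) when $U(0)=-\infty$. For finite $U(0)$, (i) is Lemma 3.4(ii) at the origin.

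Points of $K$ with $\ell\le\eta<\lambda$ lie within $C\eta$ of the origin. Consequently,
$$\omega(\eta):=\sup\{v(\xi):\xi\in K,\ \ell(\xi)\le\eta\}\to\underline v\qquad(\eta\downarrow0).\tag{3.4}$$
On $E$, the continuation value at $\tau_1$ is at most $\omega(\eta)$.

*Step 2.* Let $\ell(\zeta)=\lambda$ and $y\ne0$. Then $L^0$ has non-zero initial volatility. It falls below $\lambda$ immediately, and $\mathbb P(L^0_t<\lambda)\to1/2$ as $t\downarrow0$. For strategies admissible for $w$, it follows that $\mathbb P(E)\to1$ uniformly, as first $\varepsilon\downarrow0$ and then $t\downarrow0$. With (3.3) this gives $w(\zeta+)\le\omega(\eta)$, which proves (ii).

*Step 3.* In the remaining case of (iii), $E\cup E'$ contains
$$\{\max_{[0,t]}L^\varepsilon\le\lambda+\eta,\ L^\varepsilon_t<\lambda\}.$$
This event has probability at least $1/3$ if $t$, and then $\varepsilon$, is small. If the payoffs were bounded below, Step 1 would give $\mathbb P(E)\ge1/4$ for small $\varepsilon$. The payoffs would then be at most $C+e^{-\beta}\omega(\eta)/4$. By (3.4), this is impossible for small $\eta$. □

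### 3.3 The intervention operator

When $\lambda_p=0$, the set of targets is unbounded, and a very large position provides an almost instantaneous fair gamble. The next proof shows that a finite position does strictly better.

**Lemma 3.6.** *Let $\zeta_n\to\zeta\in\operatorname{int}H$, and let $\zeta_n'\in K$ be targets of $\zeta_n$ with $\mathbf Mv(\zeta_n)-v(\zeta_n')\to0$. Then $(\zeta_n')$ is bounded.*

*Proof.* Adding $\ell(\zeta_n')\ge0$ and $\ell(\zeta_n-\zeta_n')\ge0$ gives $\lambda_p\|y_n'\|_1\le z(\zeta_n)$. Since also $0\le z(\zeta_n')\le z(\zeta_n)$, this settles the case $\lambda_p>0$.

Let $\lambda_p=0$. Then $\mathbf Mv=F\circ z$ on $H$, where $F$ is finite and strictly increasing on $(\lambda,\infty)$ and has sublinear growth. Suppose that, along a subsequence, $|y_n'|\to\infty$ and $y_n'/|y_n'|\to\bar y$. Then $\zeta_n'\notin P$ eventually, and $z(\zeta_n')\to s:=z(\zeta)-\lambda\ge\lambda$. Let $\widehat F$ be the infimum of the affine majorants of $F$ on $[\lambda,\infty)$. We reach a contradiction by proving
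$$\limsup_n v(\zeta_n')\le\widehat F(s)<F((s+\lambda)-).\tag{3.5}$$
Write $Z=z(\Xi)$.

*Step 1.* Fix an affine majorant $A$ of $F$, a time $t>0$, and $R>s$. For a strategy from $\zeta_n'$,
$$Z_u\le e^{ru}z(\zeta_n')+\sum_i(y_n')^i(S^i_u-e^{ru}).$$
Almost surely, $\sum_i\bar y^i(S_u^i-e^{ru})<0$ for some $u<t$. Solvency therefore forces $\mathbb P(\tau_1>t)\to0$, uniformly over strategies.

Stop at $\theta=\tau_1\wedge t\wedge\inf\{u:Z_u=R\}$. Under the risk-neutral measure, the mean of $Z_\theta\in[\lambda,R]$ is at most $e^{rt}z(\zeta_n')$, so $\{Z_\theta=R\}$ has probability at most $C/R$. On $\mathcal F_t$, the total variation distance between this measure and $\mathbb P$ vanishes as $t\downarrow0$.

Apply Lemma 3.2(i) with $V=A(Z_\theta)$ on $\{\theta=\tau_1\}$ and $V=C(1+R)^p$ elsewhere. Bound the running utility by (3.3), and note that $A$ is nondecreasing. Letting $n\to\infty$ and then $t\downarrow0$, we obtain $\limsup_n v(\zeta_n')\le A(s)+CR^{p-1}$. Letting $R\to\infty$ proves the first inequality in (3.5).

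*Step 2.* If $\widehat F(s)=F(s+)$, the second inequality follows from strict monotonicity. Otherwise, since $F$ is strictly increasing and sublinear, $s$ lies inside a bounded affine piece of the concave envelope. That is, there are $\lambda\le s_1<s<s_2$ and an affine $A$, of slope $A'>0$, with $A(s)=\widehat F(s)$ and $A(s_j)=F(s_j+)$.

Start with wealth $s-\varepsilon$, holding a large amount $R$ in the first stock and nothing in the others. Consume at rate $1$ until the exit time $T$ of $Z$ from $(s_1+\varepsilon,s_2+\varepsilon)$. Trading at $T$ is worth $F(Z_T)\ge A(Z_T)-A'\varepsilon$.

Before $T$, the cash position is negative and decreasing, so $Y^1=Z-X\ge R-s$. For a sufficiently large fixed $R$,
$$U(1)-\beta A(Z)+A'\big(rZ-1+(\mu^1-r)Y^1\big)\ge1.$$
Itô's formula gives
$$F(s+\lambda-\varepsilon)\ge A(s)-2A'\varepsilon+\mathbb E\int_0^Te^{-\beta t}dt.$$
The last term stays bounded away from zero as $\varepsilon\downarrow0$. This proves (3.5). □

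**Lemma 3.7.** *Let $\zeta\in\operatorname{int}H$. Suppose that, at each $\zeta'\in K$ with $\ell(\zeta')\le\ell(\zeta)-\lambda$, the function $v$ is upper semicontinuous, and that $v(\kappa\zeta')\to v(\zeta')$ as $\kappa\uparrow1$ if $v(\zeta')>\underline v$. Then $\mathbf Mv$ is continuous at $\zeta$, and an optimal target exists. Every limit point of a sequence as in Lemma 3.6 is an optimal target of $\zeta$.*

*Proof.* Lemma 3.6 and upper semicontinuity of $v$ give attainment, and upper semicontinuity of $\mathbf Mv$ at $\zeta$. An optimal target $\zeta'$ satisfies $v(\zeta')>\underline v$ by Lemma 3.1(ii), so $\ell(\zeta')>0$. For $\kappa<1$,
$$\ell(\zeta-\kappa\zeta')\ge\lambda+(1-\kappa)\ell(\zeta')>\lambda.$$
Thus $\mathbf Mv\ge v(\kappa\zeta')$ near $\zeta$. Letting $\kappa\uparrow1$ proves lower semicontinuity. The last assertion follows. □

### 3.4 Completion of the proof

*Step 1.* Let $\zeta\in P$, with $x>0$ or $U(0)>-\infty$. Given $\varepsilon>0$ and $\kappa>1$, all nearby points lie below $\zeta+\varepsilon\mathbf 1$, and all nearby points of $P$ lie above $\zeta/\kappa$. Lemmas 3.3 and 3.4(ii) show that $v$ is upper semicontinuous at $\zeta$ and that $v|_P$ is continuous there.

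Next let $\zeta\in\operatorname{int}H$, with $x\ne0$ or $U(0)>-\infty$. Lemma 3.4(i) gives
$$w(\zeta/\kappa)\le w(\zeta-)\le w(\zeta+)\le w(\kappa\zeta).$$
By Lemma 3.3, $w$ is continuous at $\zeta$. Together with Lemma 3.5, this proves (i), except at points with $x=0$ and $\ell>\lambda$ when $U(0)=-\infty$.

*Step 2.* Let $U(0)=-\infty$. We prove by induction on $n$ that $v$ is continuous at every point with $x=0$ and $\lambda<\ell<n\lambda$. The case $n=1$ is empty.

Let $\zeta=(0,y)$ with $\lambda<\ell(\zeta)<(n+1)\lambda$. By the induction hypothesis, Step 1, and Lemma 3.7, $\mathbf Mv$ is continuous near a closed ball $B\subset\operatorname{int}H$ centered at $\zeta$. On $B$, the function $v$ is bounded and $v_*\ge\mathbf Mv$.

Take an $\varepsilon$-optimal strategy from $\zeta+\varepsilon\mathbf 1$, and use the same consumption from $\zeta-\varepsilon\mathbf 1$. Let $\rho$ be the exit time of $S$ from a small fixed neighborhood of $S_0$, and set
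$$\theta=\tau_1\wedge t\wedge\rho\wedge\inf\{s:X_s=-\delta\}.$$
For small $t,\delta,\varepsilon$, both positions stay in $B$ until $\theta$ and differ by $O(\varepsilon)$. Apply Lemma 3.2(i) to the first and Lemma 3.2(ii) to the second.

On $\{\theta=\tau_1\}$, the loss in terminal value is $o(1)$ as $\varepsilon\downarrow0$, by continuity of $\mathbf Mv$. The same holds on $\{X_\theta=-\delta\}$, since $v$ is continuous on $B\cap\{x<0\}$. Elsewhere the loss is bounded. Hence
$$v(\zeta+)-v(\zeta-)\le C\,\mathbb P(\rho\le t)+C\limsup_{\varepsilon\downarrow0}\mathbb P(\theta=t,\ X_t>-\delta).$$
On the last event, consumption up to $t$ totals at most $\delta+\varepsilon e^{rt}$. The payoffs are bounded below, so (3.2) and (3.3) show that the last term vanishes as $\delta\downarrow0$. Letting $t\downarrow0$ completes the induction.

Continuity of $w$ at $\zeta$, with $w(\zeta)=v(\zeta)$, follows from $v(\xi-\varepsilon e_0)\le w(\xi)\le v(\xi)$ for $\xi$ near $\zeta$. This proves (i) and, with Lemma 3.5(iii), the last assertion of (iii).

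*Step 3.* By (i), $v$ is continuous outside $\partial P\cap H$. Every point of $\partial P\cap H$ is a limit of points of $H\setminus P$, where $v=w$. Apart from $\lambda e_0$, it is therefore a discontinuity exactly when $w<v$ there, and $v_*=w$ at such a point. The corner $\lambda e_0$ is a limit of points of $\partial H\setminus P$, where $v=\underline v<v(\lambda e_0)$. This proves (ii).

*Step 4.* Choose $\zeta$ with $\ell(\zeta)=\lambda$, one coordinate zero, and all others positive. Suppose first that the zero coordinate is $y^i$ and $d\ge2$. Then $y\ne0$ and
$$v(\zeta)\ge U(rx)/\beta>\underline v=w(\zeta).$$
Suppose instead that it is $x$ and $U(0)>-\infty$. Wait until time $1$ without consuming, and then, if $\ell>\lambda$, liquidate and consume the interest. This again gives $v(\zeta)>\underline v=w(\zeta)$.

By (i), the strict inequality persists near $\zeta$ in $\partial P\cap H$. The nearby points with $\ell>\lambda$ belong to $\operatorname{int}K$. This proves (iii). □

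We record two consequences. First, $v_\flat=v$ on $K$, so Lemma 3.2(ii) holds with $v$ itself. Second, Lemma 3.7 applies throughout $\operatorname{int}H$, and by (3.4) the function $\mathbf Mv$ is upper semicontinuous on $K$.

The next statement is Theorem 2.3 of [1]. It now has a short proof, which we include for completeness.

**Lemma 3.8.** *The value function is a constrained viscosity solution and satisfies (2.4).*

*Proof.* The bounds are in Lemma 3.1. Suppose the subsolution property fails for $\varphi$ at $\zeta$. We may assume that the maximum is strict. Lemma 3.1(iv) gives $\varphi_x(\zeta)>0$, so $\widetilde U(\varphi_x)$ is continuous near $\zeta$. Hence there are a ball $B$ about $\zeta$ and $\eta>0$ such that
$$\beta\varphi-\widetilde U(\varphi_x)-\mathscr L\varphi\ge\eta,\qquad \mathbf Mv\le\varphi-\eta\quad\text{on }B\cap K,$$
and $v\le\varphi-\eta$ on $\partial B\cap K$. Stop any strategy from $\zeta$ at the minimum of $1$, $\tau_1$, and the exit time from $B$. Lemma 3.2(i) and Itô's formula give $J\le v(\zeta)-\eta e^{-\beta}$, a contradiction.

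For the supersolution property, apply Lemma 3.2(ii) with constant consumption, starting from points $\xi_n\to\xi$ with $v(\xi_n)\to v_*(\xi)$. Stop at time $t$ or on leaving a small ball, and bound $v$ below by the test function. Letting $n\to\infty$ and then $t\downarrow0$ gives the differential inequality. The inequality for trades passes from $v$ to $v_*$, since trades act by translation. □

## 4 Proof of Theorem 2.4

In this section $U'(0+)=\infty$. For $\xi=(x,y)$ and $h=(h^0,h')\in\mathbb R\times\mathbb R^d$, write
$$\xi\oplus h=(x+h^0,\ y^1e^{h^1},\dots,y^de^{h^d}).$$
These perturbations preserve the signs of the stock holdings, including zeros. Without trades, $Y_t^i=y^ie^{Q_t^i}$, where $Q_t=bt+\sigma W_t$ and $b^i=\mu^i-a_{ii}/2$.

### 4.1 A local estimate

The following lemma will be used both at targets, which may lie on $\partial P$, and at the free boundary.

**Lemma 4.1.** *Let $N$ be an open ball centered at $\zeta=(x,y)$. Let either $G=N\subset K$, or $G=N\cap P$ with $\zeta\in P$. Suppose that $v$ is bounded on $G$, and that there is a Lipschitz, semiconvex function $\psi$ on $N$ with*
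$$\mathbf Mv\le\psi\le v\quad\text{on }G.$$
*In the second case, suppose also that $w\le\psi$ on $G\cap H$. Then, uniformly for $\xi\in G$ near $\zeta$ and small $h$ with $h^0=0$,*
$$|v(\xi\oplus h)-v(\xi)|\le C|h|,\qquad v(\xi\oplus h)+v(\xi\oplus(-h))-2v(\xi)\ge-C|h|^2.\tag{4.1}$$
*If $x\ne0$, the restriction $h^0=0$ can be dropped.*

*Proof.* The function $\psi$ satisfies (4.1), because $\oplus$ is smooth. Let $B_s$ be the closed ball of radius $s$ about $\zeta$. Fix a small $R$ with $B_{2R}\subset N$. We restrict $h$ to a fixed small ball, so that perturbations of points of $G\cap B_R$ remain in $G\cap B_{2R}$. We decrease both radii when an estimate from an earlier step is needed.

*Step 1: localization.* Let $R/2\le s<s'\le R$ and $T=\gamma(s'-s)^2\le1$, where $\gamma$ is a small constant. Take $\xi\in G\cap B_s$ and an $\eta$-optimal strategy from $\xi$. Let $\theta$ be the minimum of $T$ and the following times:

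- (a) $\tau_1$ and, in the second case, $\inf\{t:X_t<0\}$;
- (b) the hitting time of $\partial B_{s'}$, and the time at which $\int_0^tU^-(c_u)\,du$ reaches a large constant $L$.

Let $E_0$ be the event that $\theta$ equals one of the times in (a), and let $E_1=\{\theta<T\}\setminus E_0$. Define the random function $V$ as $\psi$ on $E_0$ and as $v$ elsewhere. Once $X$ becomes negative, $\Xi$ stays in $H$ until $\tau_1$. Lemma 3.2(i) therefore gives
$$v(\xi)-\eta\le\mathcal I(c,\theta,V(\Xi_\theta))\le\mathcal I(c,\theta,v(\Xi_\theta)).\tag{4.2}$$
Both $\int_0^\theta c_t\,dt$ and $\int_0^\theta U^+(c_t)\,dt$ are bounded, since $X$ is bounded until $\theta$.

Replace $c$ by $c\wedge\bar c$ until $\theta$, and put $D=\int_0^\theta(c_t-\bar c)^+dt$. This loses at most $U'(\bar c)D$ in running utility. By Lemma 3.1(iv), it gains at least $\delta D$ in discounted terminal value, for a fixed $\delta>0$. Since $U'(\infty)=0$, we can fix $\bar c$ with $U'(\bar c)\le\delta/2$. Lemma 3.2(ii) and (4.2) yield
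$$\mathbb E\int_0^\theta(c_t-\bar c)^+dt\le C\eta.\tag{4.3}$$

Until $\theta$, the cash position moves by at most $CT+D$. The probability that $Y$ moves by $(s'-s)/2$ before $T$ is at most $C\gamma$. By (4.2), the probability of reaching the level $L$ is at most $C/L$. We can thus fix $\gamma$ and $L$, independently of $s,s',\xi$, so that
$$\mathbb P(E_1)\le\tfrac12\quad\text{for all sufficiently small }\eta.\tag{4.4}$$

*Step 2: shifting the Brownian motion.* Let $h^0=0$ and $|h|\le T$. For $t\le T$, put
$$\chi_t=1-t/T,\qquad \widetilde W_t=W_t+\sigma^{-1}h'\,t/T.$$
Starting from $\xi\oplus h$, use the consumption $c(\widetilde W)$ until $\theta(\widetilde W)$. The resulting position is $\Xi_t(\widetilde W)\oplus\chi_th$, which lies in $G$. Lemma 3.2(ii) and the Cameron–Martin formula give
$$v(\xi\oplus h)\ge\mathbb E[\Lambda^hF(h)],\tag{4.5}$$
where
$$F(h)=\int_0^\theta e^{-\beta t}U(c_t)\,dt+e^{-\beta\theta}V(\Xi_\theta\oplus\chi_\theta h),\qquad \Lambda^h=\exp\Big(\frac{\sigma^{-1}h'\cdot W_T}{T}-\frac{|\sigma^{-1}h'|^2}{2T}\Big).$$
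The random variables $F(h)$ are uniformly bounded, and $v(\xi)\le\mathbb EF(0)+\eta$. A direct calculation gives
$$\|\Lambda^h-1\|_2\le C|h|/\sqrt T,\qquad\|\Lambda^h+\Lambda^{-h}-2\|_2\le C|h|^2/T.\tag{4.6}$$

*Step 3: the estimates for $h^0=0$.* Define
$$\Delta_1(\xi,h)=v(\xi)-v(\xi\oplus h),\qquad\Delta_2(\xi,h)=\Delta_1(\xi,h)+\Delta_1(\xi,-h).$$
For $\varepsilon>0$ and $k=1,2$, let $A_k(s)$ be the supremum of $\Delta_k(\xi,h)^+/(|h|^k+\varepsilon)$ over $\xi\in G\cap B_s$ and the permitted $h$. This function of $s$ is bounded, because $v$ is bounded on $G$.

By (4.5),
$$\Delta_1(\xi,h)\le\eta+\mathbb E[F(0)-F(h)]+\mathbb E[(1-\Lambda^h)F(h)].$$
The difference $F(0)-F(h)$ is at most $C|h|$ on $E_0$ and at most $A_1(s')(|h|+\varepsilon)$ on $E_1$. Elsewhere it vanishes, because $\chi_T=0$. Use (4.4) and (4.6), and let $\eta\downarrow0$. For $k=1$ this gives
$$\Delta_k(\xi,h)\le C|h|^k/T^k+\tfrac12A_k(s')(|h|^k+\varepsilon).\tag{4.7}$$
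For $|h|>T$, (4.7) holds by boundedness of $v$. Hence
$$A_k(s)\le C(s'-s)^{-4}+\tfrac12A_k(s').$$
Iterate along $s_n=R-\frac R2\rho^n$, where $\rho<1$ and $\rho^4>1/2$. The resulting series converges and bounds $A_k(R/2)$ independently of $\varepsilon$. Letting $\varepsilon\downarrow0$, and exchanging $\xi$ with $\xi\oplus h$, proves the first estimate in (4.1).

Shrink the ball. We now know that $|F(\pm h)-F(0)|\le C|h|$. By (4.5),
$$\begin{aligned}\Delta_2(\xi,h)\le{}&2\eta+\mathbb E[2F(0)-F(h)-F(-h)]+\mathbb E[(2-\Lambda^h-\Lambda^{-h})F(0)]\\&+\sum_\pm\mathbb E\big[(1-\Lambda^{\pm h})(F(\pm h)-F(0))\big].\end{aligned}$$
Split the first expectation over $E_0$ and $E_1$ as before, and apply (4.6) to the others. This gives (4.7) for $k=2$. The same iteration proves the second estimate.

*Step 4: Lipschitz continuity in cash.* Let $x\ne0$, and let $(\tilde x,\tilde y)\in G$ be near $\zeta$. If $x<0$, write $\tilde x-\varepsilon=\kappa\tilde x$, so that $1\le\kappa\le1+C\varepsilon$. Lemma 3.1(i) and Step 3 give
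$$v(\tilde x-\varepsilon,\tilde y)\ge v(\tilde x,\tilde y/\kappa)\ge v(\tilde x,\tilde y)-C\varepsilon.$$

If $x>0$, start at $(\tilde x-\varepsilon,\tilde y)$ and consume at rate $rx/2$. The cash reaches $\tilde x$ at a deterministic time $t\le C\varepsilon$. Stop earlier if $Q$ leaves a small fixed ball, an event of probability $O(\varepsilon)$. By Step 3, there is a vector $\pi$ with $|\pi|\le C$ such that
$$v\big((\tilde x,\tilde y)\oplus(0,h')\big)\ge v(\tilde x,\tilde y)+\pi\cdot h'-C|h'|^2$$
on that ball. Both $\mathbb EQ_t$ and $\mathbb E|Q_t|^2$ are $O(\varepsilon)$. Lemma 3.2(ii) thus gives $v(\tilde x-\varepsilon,\tilde y)\ge v(\tilde x,\tilde y)-C\varepsilon$ again. With monotonicity, this proves the first estimate in (4.1) for all small $h$.

*Step 5: joint semiconvexity.* Let $x\neq0$, and repeat Step 1 in a ball where $v$ is Lipschitz in cash. Replace $c$ by $c\vee\underline c$ until $\theta$, and put $D'=\int_0^\theta(\underline c-c_t)^+dt$. For small $\underline c$ the position stays in $G\cap B_{2R}$. The change gains at least $e^{-\beta}U'(\underline c)D'$ and loses at most $CD'$. Since $U'(0+)=\infty$, we can fix $\underline c>0$ so that (4.2) implies $\mathbb ED'\le C\eta$.

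Let $\iota_t$ be the indicator of $\{\underline c/2\le c_t\le2\bar c\}$. Together with (4.3), we obtain
$$\mathbb E\int_0^\theta(1-\iota_t)\,dt\le C\eta.\tag{4.8}$$
For $|h|$ at most a small multiple of $T$, repeat Step 2 with the consumption
$$c_t^h=c_t+h^0(T^{-1}+r\chi_t)\iota_t.$$
If $\iota\equiv1$, the perturbation of the cash position is exactly $h^0\chi_t$. In general it is bounded by $e^{rT}|h^0|$, and differs from $h^0\chi_t$ by at most $C|h|T^{-1}\int_0^\theta(1-\iota_u)\,du$. By Step 4 and (4.8), inequality (4.5) therefore holds with $c^h$ in the definition of $F(h)$, up to an error that vanishes with $\eta$.

Where $c^h\ne c$, both rates lie in a fixed compact subset of $(0,\infty)$. The running utility thus contributes $O(|h|)$ to first differences of $F$ and $O(|h|^2/T)$ to second differences. For larger $h$, boundedness of $v$ again suffices. Hence (4.7) holds for $k=2$ without restriction on $h^0$, and the iteration completes the proof. □

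### 4.2 Semiconvexity of $\mathbf Mv$

**Proposition 4.2.** *Let $\zeta\in\mathcal O$ and $v(\zeta)=\mathbf Mv(\zeta)$. Then $\mathbf Mv$ is semiconvex, and hence Lipschitz, near $\zeta$.*

*Proof.* Since $v(\zeta)>\underline v$, we have $\zeta\in\operatorname{int}H$. By Lemmas 3.6 and 3.7, the optimal targets of $\zeta$ form a compact set, and every neighborhood of this set contains all optimal targets of points sufficiently near $\zeta$.

Fix an optimal target $\zeta'=(x',y')$. By compactness and continuity of $\mathbf Mv$, it suffices to prove
$$\mathbf Mv(\xi+k)+\mathbf Mv(\xi-k)-2\mathbf Mv(\xi)\ge-C|k|^2\tag{4.9}$$
for small $k$, uniformly over those $\xi$ near $\zeta$ that have an optimal target $\xi'$ near $\zeta'$.

*Step 1: trading is strictly suboptimal near $\zeta'$.* Let $\tilde\zeta$ be so close to $\zeta'$ that $\ell(\zeta'-\tilde\zeta)\ge-\lambda/2$. Any target $\zeta''$ of $\tilde\zeta$ satisfies $\ell(\zeta-\zeta'')\ge3\lambda/2$, by superadditivity. Thus $v(\zeta''+\frac\lambda2e_0)\le\mathbf Mv(\zeta)=v(\zeta')$. Lemma 3.1(iv) gives $\delta>0$ such that
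$$\mathbf Mv\le v(\zeta')-\delta\quad\text{near }\zeta'.$$

*Step 2: Lemma 4.1 applies at $\zeta'$.* We take for $\psi$ a constant slightly smaller than $v(\zeta')$, and then a small ball $N$. If $\zeta'\in\operatorname{int}K\setminus\Gamma$, we can use $G=N$.

Otherwise $\zeta'\in P$, since $v(\zeta')>\underline v$. Also $\zeta'\ne\lambda e_0$, because $\ell(\zeta)\ne2\lambda$. By Theorem 2.2, either $\zeta'\notin H$, or $w$ is continuous at $\zeta'$ and $w(\zeta')<v(\zeta')$. We can therefore arrange that $w\le\psi$ on $N\cap H$, and use $G=N\cap P$. For $\xi$ near $\zeta$ we have $v(\xi')=\mathbf Mv(\xi)>\psi$. Since $v=w$ off $P$, this forces $\xi'\in G$.

*Step 3: moving the target.* If $\lambda_p=0$, let $I=\{1,\dots,d\}$. If $\lambda_p>0$, let $I=\{i:(y')^i\ne y^i\}$. This set is non-empty, because $v(\zeta')=v(\zeta)$ rules out $\zeta'=\zeta-\lambda e_0$. Put $I_0=I\cup\{0\}$. Near $\zeta-\zeta'$, the function $\ell$ is affine in the coordinates $i\in I_0$, with constant coefficients $\omega_i>0$.

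There is $j\in I_0$ with $(\zeta')^j\ne0$. Otherwise the identity $\ell(\zeta-\zeta')=\lambda$ would give either (2.3) or $\ell(\zeta)=\lambda$, both of which are excluded. Define a linear map $k\mapsto\hat k$ by
$$\hat k^i=k^i\quad(i\notin I_0),\qquad\hat k^i=0\quad(i\in I_0\setminus\{j\}),\qquad\hat k^j=\frac1{\omega_j}\sum_{i\in I_0}\omega_ik^i.$$
Then $\ell(\xi\pm k-(\xi'\pm\hat k))=\lambda$ for small $k$.

Only non-zero coordinates of $\zeta'$ are moved, since $(y')^i=y^i\ne0$ for $i\notin I_0$. Hence $\xi'+\hat k=\xi'\oplus h(k)$, where $h(0)=0$ and $h$ has uniformly bounded first and second derivatives. Moreover, $h^0\equiv0$ unless $x'\ne0$. So $\xi'\pm\hat k\in G$, and the two estimates in (4.1) give
$$v(\xi'+\hat k)+v(\xi'-\hat k)-2v(\xi')\ge-C|k|^2.$$
This implies (4.9). □

### 4.3 Completion of the proof

On $\{\zeta\in\operatorname{int}K:xy^1\cdots y^d\ne0\}$, the function $v$ is continuous and $\mathbf Mv\le v$ is upper semicontinuous. Hence $\mathcal O$ is open.

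Fix $\zeta\in\mathcal O$. If $v(\zeta)>\mathbf Mv(\zeta)$, apply Lemma 4.1 with $G=N$ and a constant $\psi$. Otherwise apply it with $G=N$ and $\psi=\mathbf Mv$, as Proposition 4.2 permits. Since $h\mapsto\zeta\oplus h$ is a local diffeomorphism, this proves (i).

For (ii), fix $\xi$ near $\zeta$ and put $f(h')=v(\xi\oplus(0,h'))$. Let $\theta$ be the minimum of $t$ and the exit time of $Q$ from a small fixed ball. Lemma 3.2(ii) with $c=1$, together with Lipschitz continuity in cash, gives
$$f(h')\ge\mathbb Ef(h'+Q_\theta)-Ct$$
for all small $h'$ and $t$. The stopping time does not depend on $h'$, so the inequality passes to mollifications $f_\varepsilon$ of $f$. Letting $t\downarrow0$ yields
$$\tfrac12\operatorname{Tr}(a\nabla^2f_\varepsilon)+b\cdot\nabla f_\varepsilon\le C.$$
By (4.1), $|\nabla f_\varepsilon|\le C$ and $\nabla^2f_\varepsilon\ge-C\,\mathrm{Id}$. Since $a$ is positive definite, $|\nabla^2f_\varepsilon|\le C$. Thus $v$ is $C^{1,1}$ in $y$, locally uniformly in $x$. The difference quotients in $y$ are continuous and converge locally uniformly, so $\nabla_yv$ is continuous.

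Where $v=\mathbf Mv$, the semiconvex function $\mathbf Mv(x,\cdot)$ touches the differentiable function $v(x,\cdot)$ from below. This proves (iii).

Finally, by (i) and Alexandrov's theorem, $v$ has a second-order expansion almost everywhere in $\mathcal O$. At each such point, Lemma 3.8 gives (2.2). □

## 5 Comparison

We translate the supersolution in all coordinates. The translation is treated as an additional state variable that follows the asset prices.

**Theorem 5.1.** *Let $u\le C(1+z)^p$ be a subsolution. Let $\bar u$ be a supersolution that is bounded below on $\operatorname{int}K+\alpha e_0$ for each $\alpha>0$. Then*
$$u(\zeta)\le\bar u(\zeta+k)\qquad\text{for all }\zeta\in K,\ k\in(0,\infty)^{d+1}.$$

Neither function is assumed to be monotone. We first deduce the uniqueness theorem.

*Proof of Theorem 2.5.* Apply Theorem 5.1 to the pairs $(u^*,v_*)$ and $(v,u_*)$. This gives
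$$u^*(\zeta)\le v(\zeta+\varepsilon\mathbf 1),\qquad v(\zeta)\le u_*(\zeta+\varepsilon\mathbf 1).$$
Since $v$ is upper semicontinuous, letting $\varepsilon\downarrow0$ yields $u^*=v$ on $K$. For interior $\zeta$, the second inequality at $\zeta-\varepsilon\mathbf 1$ gives $u_*(\zeta)\ge v_*(\zeta)$. By Section 3.4, $v_*$ equals $v$ on $\operatorname{int}K\setminus\Gamma$ and equals $w$ on $\Gamma\cap\operatorname{int}K$. This proves the first assertion.

Conversely, a modification $u$ as in the statement satisfies $v_*\le u\le v$. It also agrees with $v$ at $\zeta+\varepsilon\mathbf 1$ for each $\zeta\in K$ and all small $\varepsilon>0$. Hence $u_*=v_*$ and $u^*=v$, and Lemma 3.8 applies. The lower bound in (2.4) follows from Lemma 3.1(ii) and $v_*(\zeta+\alpha e_0)\ge\inf_Kv(\cdot+\frac\alpha2e_0)$ at points of $H+\alpha e_0$.

It remains to check this lower bound at the other modified points $\xi\in P+\alpha e_0$. It is immediate if $U(0)>-\infty$. If $U(0)=-\infty$ and $d\geq2$, however, $w$ tends to $-\infty$ along the faces $\{y^i=0\}$ as $\ell\downarrow\lambda$, so the bound is a real restriction on the chosen values. **The converse in Theorem 2.5 is therefore to be read with this qualification:** every such modification is a constrained viscosity solution with the required upper bound, and when $U(0)=-\infty$ it belongs to the class (2.4) exactly if the chosen values are bounded below on $\Gamma\cap\operatorname{int}K\cap(K+\alpha e_0)$ for each $\alpha>0$. This holds in particular for modifications on a compact subset of $\Gamma\cap\operatorname{int}K$, so pointwise uniqueness does fail at every point of that set. □

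**Remark 5.2.** The October 2016 version of [1] translates only the cash position, and derives its Theorem 4.4 from the inequality $u^*(\zeta)\le v_*(\zeta+\alpha e_0)$. For $d\ge2$, this inequality fails already for $u=v$. Take $\zeta$ with $\ell(\zeta)=\lambda$, $y^1=0$, and all other coordinates positive. By Theorem 2.2,
$$v_*(\zeta+\alpha e_0)=w(\zeta+\alpha e_0)\longrightarrow\underline v<v(\zeta)\qquad(\alpha\downarrow0).$$
Theorem 5.1 restores the uniqueness of the envelopes for solutions in the sense of Definition 2.3.

*Proof of Theorem 5.1. Step 1.* Fix $\alpha,\varepsilon>0$. For $k^0>\alpha$ and $k^1,\dots,k^d>0$, set
$$\Pi(k)=\log^2(k^0-\alpha)+\sum_{i=1}^d\log^2k^i.$$
A direct calculation, with $\mathscr L$ acting on $k$, gives $\mathscr L\Pi\le\beta\Pi+C_\alpha$ for some $C_\alpha>0$. Define
$$\Phi(\zeta,k)=u(\zeta)-\bar u(\zeta+k)-\varepsilon g(\zeta)-\varepsilon\Pi(k),\qquad\bar\Phi=\sup\Phi.$$
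Here $\zeta+k\in\operatorname{int}K+\alpha e_0$, and $\bar\Phi<\infty$ because $q>p$. It suffices to prove $\beta\bar\Phi\le\varepsilon C_\alpha$, since we may then let $\varepsilon\downarrow0$ and $\alpha$ is arbitrary. Suppose that this inequality fails.

Let $\Upsilon(\zeta)=\log(1+|y|^2)$, so that $\mathscr L\Upsilon\le C$. For small $\delta>0$, the function $\Phi-\delta\Upsilon$ is upper semicontinuous and has compact superlevel sets. It attains its maximum at some $(\zeta_\delta,k_\delta)$. As $\delta\downarrow0$, we have $\Phi(\zeta_\delta,k_\delta)\to\bar\Phi$, and $z(\zeta_\delta)$ stays bounded. Put $\xi_\delta=\zeta_\delta+k_\delta$.

*Step 2.* We claim that $u(\zeta_\delta)>(\mathbf Mu)^*(\zeta_\delta)$ for small $\delta$. Otherwise there are $\zeta_n\to\zeta_\delta$ with targets $\zeta_n'$ such that $u(\zeta_n')\ge u(\zeta_\delta)-o(1)$. Let $k_n=\xi_\delta-\zeta_n\to k_\delta$. The interior point $\zeta_n'+k_n$ is a target of $\xi_\delta$, so $\bar u(\zeta_n'+k_n)\le\bar u(\xi_\delta)$.

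A trade lowers $z$ by at least $\lambda$. Hence $g(\zeta_n')\le g(\zeta_n)-\eta$, with $\eta>0$ independent of $\delta$. Therefore
$$\bar\Phi\ge\limsup_n\Phi(\zeta_n',k_n)\ge\Phi(\zeta_\delta,k_\delta)+\varepsilon\eta,$$
which is impossible for small $\delta$.

*Step 3.* Write $\mathscr L=B\cdot\nabla+\frac12\operatorname{Tr}(DD^\top\nabla^2)$, where the vector $B$ and the matrix $D$ are *linear* functions of the position. Apply the Crandall–Ishii lemma [7, Theorem 3.2] to $u-\varepsilon g-\delta\Upsilon$ and $\bar u$, with the test function $\varepsilon\Pi(\xi-\zeta)$.

For each $\eta'>0$, it provides a limiting superjet $(\pi,A_1)$ at $\zeta_\delta$ and a limiting subjet $(\pi,A_2)$ at $\xi_\delta$, where $\pi=-\varepsilon\nabla\Pi(k_\delta)$ and
$$\begin{pmatrix}A_1&0\\0&-A_2\end{pmatrix}\le\varepsilon\begin{pmatrix}\nabla^2\Pi&-\nabla^2\Pi\\-\nabla^2\Pi&\nabla^2\Pi\end{pmatrix}(k_\delta)+\eta'\,\mathrm{Id}.$$
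By linearity of $B$ and $D$,
$$(B(\zeta_\delta)-B(\xi_\delta))\cdot\pi+\tfrac12\operatorname{Tr}\big(DD^\top(\zeta_\delta)A_1-DD^\top(\xi_\delta)A_2\big)\le\varepsilon\mathscr L\Pi(k_\delta)+O(\eta').$$

The supersolution inequality passes to limiting jets because $\widetilde U$ is lower semicontinuous. In particular, $\pi^0\ge0$. The cash derivative in the corresponding jet of $u$ is $\pi^0+\varepsilon g_x>0$, where $\widetilde U$ is continuous. By Step 2, the differential inequality for $u$ therefore passes to the limiting jet as well.

Subtract the two inequalities, use that $\widetilde U$ is decreasing, and let $\eta'\downarrow0$. This gives
$$\beta\big(u(\zeta_\delta)-\bar u(\xi_\delta)\big)\le\varepsilon\mathscr Lg(\zeta_\delta)+\varepsilon\mathscr L\Pi(k_\delta)+C\delta.$$
By (3.1) and the bound on $\mathscr L\Pi$, we obtain $\beta\Phi(\zeta_\delta,k_\delta)\le\varepsilon C_\alpha+C\delta$. Letting $\delta\downarrow0$ yields the contradiction. □
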